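# Certifying Monotonicity on a Fixed Game Tree: From Almost All to Almost None

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares (SOS) hierarchies certify almost all monotone polynomial games of a given degree. Their main application is to extensive-form games with imperfect recall, where the game tree is fixed and only the payoffs at its leaves vary. We ask whether the guarantee survives on a fixed tree, and show that it can fail completely. There is a tree on which *almost no* monotone game has a certificate, at any level and for any polynomial description of the strategy sets. The reason is a universality theorem: a tree alone can confine its concave payoffs to any prescribed rational linear space of polynomials containing the constants, up to one linear term. It follows that distinguishing "all" from "almost none" is NP-hard. We also find the exact thresholds for failure. On trees of dimension at most two or depth at most three, every monotone game has a certificate. In dimension three, and at depth four, a set of positive measure can escape.

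## 1 Introduction

In an extensive-form game with imperfect recall, expected payoffs are polynomials in the players' behavioral strategies [11]. Such a game may have no Nash equilibrium [17]. Equilibria do exist if the game is concave, and the equilibrium is unique if the game is strictly monotone [13]. It is therefore useful to recognize these properties, and to restore them by small changes to the payoffs.

Leon, Sakos, Sim and Varvitsiotis [9] developed SOS hierarchies for both tasks. Among all polynomial games of a given degree, they proved that almost every monotone game is certified at a finite level. The certified games, called *SOS-monotone*, are thus dense. As the level grows, the distance from any game to the certified games tends to its distance to the monotone games.

Their experiments impose a further requirement: the modified game must keep the information structure of the original. This restriction is natural, but the genericity and density theorems do not cover it. Their proofs use a strictly monotone game, and a given tree may carry none. For the related task of computing equilibria, Zheng, Sim and Varvitsiotis [18] have since proved generic finite convergence on every fixed tree. This leads to our question:

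> *On a fixed game tree, is almost every monotone assignment of payoffs SOS-monotone?*

**Our Techniques and Contributions.** The payoff functions available on a tree form a linear space. A chance move at the root adds the spaces of its subtrees. A decision taken only once, combined with concavity, *intersects* them, because a concave function that is affine in one variable has no mixed derivatives in that variable. We show that sums and intersections suffice to do integer arithmetic on coefficients. Our results are as follows.

- Every finite-dimensional rational space of polynomials containing the constants can be enforced by a tree of polynomial size (Theorem 3.1).
- There is a tree on which almost no monotone game is SOS-monotone, whatever inequalities describe the strategy sets (Theorem 3.2). Telling such trees from those on which every monotone game is certified is NP-hard (Corollary 3.3).
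- Dimension at most two, or depth at most three, guarantees a certificate for every monotone game (Theorem 4.1). Both bounds are sharp, even for almost every game (Theorem 4.2).
- For unrestricted games with at least two players on products of simplices, we determine exactly when "almost all" in [9] can be replaced by "all" (Theorem 4.3).

Earlier encodings of polynomials by imperfect-recall games [7, 16] store the coefficients in the payoffs. Here the payoffs are free, and the coefficients are stored in the tree. Appendix A discusses the other work on which we build.

## 2 Preliminaries

### 2.1 Game Trees

A *game tree* $T$ is a finite $n$-player extensive form without payoffs. Chance moves have positive probabilities. A path may visit an information set more than once, in which case $T$ has *absent-mindedness*.

An information set with actions $0,\dots,k$ contributes $k$ variables, the probabilities of actions $1,\dots,k$. Behavioral profiles then form a product of simplices $\mathcal X\subset\mathbb R^m$ with nonempty interior. We call $m$ the *dimension* of $T$. Its *depth* is the largest number of non-chance moves on a path.

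The probability of reaching a node is a polynomial on $\mathcal X$. Let $V_T$ be the span of these polynomials over the leaves, or equivalently over all nodes. Assigning payoffs to the leaves produces exactly the games $u=(u_1,\dots,u_n)\in V_T^n$.

### 2.2 Monotone & SOS-Monotone Games

Let $\mathbf{SJ}(x)$ be the symmetrized Jacobian of the pseudo-gradient $(\nabla_{x_1}u_1,\dots,\nabla_{x_n}u_n)$, where $x_i$ collects the variables of player $i$. Put
$$q_u(x,y)=-y^{\mathsf T}\mathbf{SJ}(x)\,y .$$
The game is *monotone* if $\mathbf{SJ}\preceq0$ on $\mathcal X$, and *strictly monotone* if $\mathbf{SJ}\prec0$ on $\mathcal X$. For one player, monotonicity is concavity of the payoff. The monotone games on $T$ form a convex cone $\mathcal M_T$.

A *description* of $\mathcal X$ is a finite list of polynomials $g_j$ with $\mathcal X=\{x: g_j(x)\ge0\ \forall j\}$. We always include $g_0=1$. The *standard description* lists the action probabilities. The *product description* lists all products of distinct action probabilities.

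**Definition 2.1** ([9])**.** A game is *$\ell$-SOS-monotone* for a description if
$$q_u=\sum_j g_j(x)\,\sigma_j(x,y)+(1-\|y\|^2)\,p(x,y), \tag{1}$$
where the $\sigma_j$ are sums of squares, and $\sigma_j$ and $p$ have degree at most $2\ell$. It is *SOS-monotone* if this holds for some $\ell$.

As in [9], measure refers to Lebesgue measure on the linear span of the monotone cone, here $\mathcal M_T$. The SOS-monotone games form a convex subset of $\mathcal M_T$, so they have full measure exactly when they are dense.

## 3 Game Trees Are Universal

Our main theorem says that being realizable on a fixed tree is as general as satisfying an arbitrary system of rational linear equations. It is proved in Appendix C.1.

**Theorem 3.1.** *Let $f_1,\dots,f_p\in\mathbb Q[x_1,\dots,x_k]$ have degree at most $d$, where $d\geq 2$ and every variable occurs. Let $L=\operatorname{span}_{\mathbb R}\{1,f_1,\dots,f_p\}$. There is a one-player tree $T$ of depth at most $d+5$, with binary information sets, such that*
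$$\mathcal M_T=\{\,f(x)+cw:\ f\in L\text{ concave on }[0,1]^k,\ c\in\mathbb R\,\}.$$
*The variables of $T$ are $x_1,\dots,x_k$, a variable $w$, and auxiliary variables. The tree can be constructed in time polynomial in $d$ and the bit size of the input.*

The space $V_T$ is much larger than $L$. Concavity is what removes the dependence on the auxiliary variables.

Ahmadi and Parrilo [2] give a convex quartic form $H$ in four variables, with integer coefficients, for which $\eta^{\mathsf T}\nabla^2H(\xi)\eta$ is not a sum of squares. Let $h(x)=H(x-\frac12\mathbf 1)$, and let $T^*$ be the tree that Theorem 3.1 associates with $h$.

**Theorem 3.2.** *The tree $T^*$ has depth at most nine, and*
$$\mathcal M_{T^*}=\{c_0+cw-\lambda h:\ c_0,c\in\mathbb R,\ \lambda\ge0\}.$$
*For every description, such a game is SOS-monotone if and only if $\lambda=0$.*

*Moreover, let $T_0$ be any $n$-player tree. Let chance choose between $T_0$ and a copy of $T^*$ with new information sets belonging to player 1. For every description, almost no monotone game on the resulting tree is SOS-monotone.*

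The proof is in Appendix C.2. One might hope at least for a simple combinatorial characterization of the trees on which the guarantee of [9] survives. The next result, proved in Appendix C.3, rules out any efficiently checkable one unless $\mathrm P=\mathrm{NP}$.

**Corollary 3.3.** *For one-player trees of depth at most nine, it is NP-hard to distinguish between the following cases:*

1. *For every description, every monotone game on the tree is SOS-monotone.*
2. *For every description, almost no monotone game on the tree is SOS-monotone.*

**Remark 3.4.** Universality has arithmetic consequences too. Take
$$f_1=2x_1^2+x_2^2+4x_3x_4,\qquad f_2=2x_1x_2+2x_3^2+x_4^2 .$$
The form $\alpha f_1+\beta f_2$ is convex exactly when $\beta=\sqrt2\,\alpha\ge0$. Our construction uses only fair coins. So some tree carries non-affine monotone games, none of which has rational leaf payoffs.

## 4 Thresholds in Dimension and Depth

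We next identify trees on which certification succeeds. Statement 2 below follows from the matrix Positivstellensatz of Dritschel, Klep, McCullough and Volčič [6], and the others are elementary. The proof is in Appendix C.4.

**Theorem 4.1.** *Let $T$ be a game tree.*

1. *If $T$ has depth at most three, every game in $\mathcal M_T$ is $1$-SOS-monotone for the product description.*
2. *If $T$ has dimension at most two, every game in $\mathcal M_T$ is SOS-monotone for the product description.*
3. *If $T$ has no absent-mindedness, every game in $\mathcal M_T$ has $\mathbf{SJ}=0$, and so is SOS-monotone.*
4. *If $T$ carries a strictly monotone game, almost every game in $\mathcal M_T$ is SOS-monotone for any description with Archimedean quadratic module.*

The first two statements are best possible. Just past either bound, even the "almost every" guarantee fails, and no choice of description restores it.

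**Theorem 4.2.** *There exist*

1. *a one-player tree of dimension three, and*
2. *a two-player tree of depth four,*

*each with the following property. For every description, some nonempty relatively open subset of $\mathcal M_T$ contains no SOS-monotone game. For the second tree, this subset can be chosen open in the whole space $V_T^2$.*

The proof is in Appendix C.5. A single uncertifiable game already exists when dimension three and depth four are imposed together. This gives a complete classification for unrestricted polynomial games, proved in Appendix C.6.

**Theorem 4.3.** *Let $\mathcal X\subset\mathbb R^m$ be a product of simplices shared among $n\ge2$ players, each controlling at least one variable. If $m\le2$ or $d\le3$, every monotone game of degree at most $d$ on $\mathcal X$ is SOS-monotone for the product description. If $m\ge3$, there is a quartic monotone game on $\mathcal X$ that is not SOS-monotone for any description.*

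## 5 Modifications for Concavity

A game is *SOS-concave* if each player's own Hessian block has a certificate of the form (1). Theorems 3.1, 3.2, 4.1 and 4.2 and Corollary 3.3 remain true with "concave" in place of "monotone".

For the positive results, apply the same proofs to each block. For the negative results, every direction $y$ used to rule out a certificate lies in a single player's coordinates. We make no such claim for the example in Theorem 4.3, whose obstruction mixes the coordinates of different players.

## 6 Application: The Closest SOS-Monotone Game on a Tree

With the standard description, failure is visible in a zero-sum game with nine leaves.

Player 1 has one information set with actions $0,1,2$. If her first action is $0$, the game ends. Otherwise she moves again. After the sequence $(1,2)$, player 2 faces the absent-minded driver problem of [11]: he moves at most twice, continuing each time with probability $z$. All other sequences end the game. The available payoffs are
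$$u_i=p_i(x_1,x_2)+x_1x_2(b_iz+c_iz^2),\qquad \deg p_i\le2 .$$
This space is spanned by monomials, so fixing the tree is the same as fixing the monomial basis, as in the experiments of [9].

Consider
$$u_1=-x_1^2-x_2^2+x_1x_2z^2=-u_2 .$$
Since $u_1$ is concave in $x$ and convex in $z$, this zero-sum game is monotone.

Now take any SOS-monotone game on the tree. In (1), set $z=\frac12$ and let $y$ be the unit vector in the $z$-direction. The constraints have constant or linear initial forms at $x=0$. By Lemma B.1, the form $-2c_2x_1x_2$ must then be a sum of squares, so $c_2=0$.

In the maximum-coefficient norm of [9], our monotone game is therefore at distance exactly $1$ from the $\ell$-SOS-monotone games on this tree, for every $\ell\ge1$. Deleting its last term attains that distance.

The product description does certify this particular game. Theorems 3.2 and 4.2 show that no such remedy exists in general.

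## 7 Discussion

Generic SOS certification can fail once the information structure is fixed. Whether it holds is also fragile. Adding the chance branch $T^*$ destroys it on any tree. Adding a branch in which chance selects an information set, which is then played twice, restores it for Archimedean descriptions. Indeed, that branch makes the strictly monotone game $u_i=-\|x\|^2$ available, at the cost of enlarging the payoff space.

Two questions remain open. We do not know whether failure on a set of positive measure, for every description, can occur with dimension three and depth four simultaneously. We also do not know the least depth at which almost no game is certified under any description. It lies between four and nine.

## References

[1] A. A. Ahmadi and G. Hall. On the complexity of detecting convexity over a box. *Math. Program.* 182, 2020.

[2] A. A. Ahmadi and P. A. Parrilo. A complete characterization of the gap between convexity and SOS-convexity. *SIAM J. Optim.* 23, 2013.

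[3] L. Baldi and L. Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. *SIAM J. Appl. Algebra Geom.* 8, 2024.

[4] A. T. Blomenhofer et al. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

[5] M. Bodirsky, M. Kummer and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

[6] M. Dritschel, I. Klep, S. McCullough and J. Volčič. Addendum to "Factoring non-negative operator valued trigonometric polynomials in two variables". arXiv:2608.23073.

[7] H. Gimbert, S. Paul and B. Srivathsan. A bridge between polynomial optimization and games with imperfect recall. *AAMAS*, 2020.

[8] H. Gimbert, S. Paul and B. Srivathsan. Simplifying imperfect recall games. *AAMAS*, 2025.

[9] V. Leon, I. Sakos, R. Sim and A. Varvitsiotis. Certifying concavity and monotonicity in games via sum-of-squares hierarchies. arXiv:2512.10292.

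[10] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.

[11] M. Piccione and A. Rubinstein. On the interpretation of decision problems with imperfect recall. *Games Econ. Behav.* 20, 1997.

[12] B. Reznick. Forms derived from the arithmetic-geometric inequality. *Math. Ann.* 283, 1989.

[13] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33, 1965.

[14] C. Scheiderer. Sums of squares of regular functions on real algebraic varieties. *Trans. Amer. Math. Soc.* 352, 2000.

[15] C. Scheiderer. Sums of squares on real algebraic surfaces. *Manuscripta Math.* 119, 2006.

[16] E. Tewolde, C. Oesterheld, V. Conitzer and P. W. Goldberg. The computational complexity of single-player imperfect-recall games. *IJCAI*, 2023.

[17] P. C. Wichardt. Existence of Nash equilibria in finite extensive form games with imperfect recall: a counterexample. *Games Econ. Behav.* 63, 2008.

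[18] R. Zheng, R. Sim and A. Varvitsiotis. Solving imperfect-recall games via sum-of-squares optimization. *ICML*, 2026. arXiv:2602.21722.

## A Additional Related Work

**Trees and polynomials.** Spans of reach polynomials are used in [8] to simplify games. Simulating arithmetic by sums and intersections is in the spirit of the von Staudt constructions behind Mnëv's universality theorem [10]. SOS-monotonicity in [18] is the narrower condition that $-\mathbf{SJ}$ is an SOS matrix, so our negative results apply to it as well.

**Sums of squares.** Obstructing certificates through initial forms is a standard method. Scheiderer [14] used it in dimension at least three. The positive theory on compact surfaces is due to Scheiderer [15] for scalars and to [6] for matrices. The corner obstruction in Section 6 is well known; see [3]. The recently announced optimal degree bounds [4] allow a positive additive error, whereas we study exact certificates.

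## B Additional Preliminaries

For a nonzero analytic germ $f$ at the origin, let $\operatorname{in}(f)$ be its homogeneous part of lowest degree.

**Lemma B.1.** *Let $\Gamma$ be $\mathbb R^k$ or the nonnegative orthant. Let $g_0,\dots,g_r$ be nonzero polynomials that are nonnegative on $\Gamma$ near $0$. Let $C_e$ be the set of sums $\sum_j\operatorname{in}(g_j)\tau_j$, where each $\tau_j$ is zero or an SOS form of degree $e-\deg\operatorname{in}(g_j)$.*

1. *Each $\operatorname{in}(g_j)$ is nonnegative on $\Gamma$, and $C_e$ is closed.*
2. *Suppose $F=\sum_jg_j\sigma_j$ vanishes to order at least $e$, where the $\sigma_j$ are sums of squares of real-analytic germs. Then the degree-$e$ part of $F$ lies in $C_e$. One may take for $\tau_j$ the part of $\sigma_j$ of degree $e-\deg\operatorname{in}(g_j)$.*

*Proof.* Rescaling towards the origin shows that $\operatorname{in}(g_j)\ge0$ on $\Gamma$. Along a convergent sequence in $C_e$, the nonnegative summands stay bounded on the intersection of $\Gamma$ with the unit ball. Hence the $\tau_j$ stay bounded. Since SOS cones of fixed degree are closed, so is $C_e$.

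Nonzero forms that are nonnegative on $\Gamma$ cannot sum to zero. Thus every $g_j\sigma_j$ vanishes to order at least $e$. The indicated part of $\sigma_j$ is therefore either zero or its initial form, and the initial form of a sum of squares is a sum of squares. ∎

When we restrict (1) to a slice of $\mathcal X$, we discard the $g_j$ that vanish identically there.

**Theorem B.2** ([6, Theorem 3.1 and Remark 3.2])**.** *Let $R$ be the coordinate ring of a nonsingular irreducible affine real surface whose set of real points is compact. A symmetric matrix over $R$ that is positive semidefinite at every real point equals $B^{\mathsf T}B$ for some matrix $B$ over $R$.*

We repeatedly use that a semidefinite matrix with a zero diagonal entry vanishes in the corresponding row.

## C Omitted Proofs from Main Text

### C.1 Proof of Theorem 3.1

All trees in this proof have one player and binary information sets. We name an information set by its variable $t$. Its action probabilities $t$ and $1-t$ are called *literals*. Write $\langle f_1,\dots,f_p\rangle=\operatorname{span}\{1,f_1,\dots,f_p\}$.

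For literals $\lambda_1,\dots,\lambda_k$, the *path tree* $P(\lambda_1,\dots,\lambda_k)$ follows these actions in order and ends at the first deviation. Its space is
$$\langle\lambda_1,\ \lambda_1\lambda_2,\ \dots,\ \lambda_1\cdots\lambda_k\rangle .$$

Let $S$ be a finite set of variables. Call a space $W\subseteq\mathbb R[S]$ *definable* if $W=V_T\cap\mathbb R[S]$ for some tree $T$. The variables of $T$ outside $S$ are auxiliary. They can be renamed freely, so $W$ remains definable when $S$ is enlarged.

**Lemma C.1.** *Definable spaces are closed under sums, intersections, and elimination $W\mapsto W\cap\mathbb R[S']$ for $S'\subseteq S$. Each operation adds at most one node to the trees involved. Only intersection increases the depth, and it does so by one.*

*Proof.* Elimination uses the same tree. For the other operations, let $T_1,T_2$ define $W_1,W_2$ with disjoint auxiliary variables.

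A fair coin choosing between $T_1$ and $T_2$ gives the space $V_{T_1}+V_{T_2}$. Suppose $f_i\in V_{T_i}$ and $f_1+f_2\in\mathbb R[S]$. Neither summand can then involve its own auxiliary variables, so $f_i\in W_i$. This tree defines $W_1+W_2$.

A root decision with a new variable $e$ gives the space $eV_{T_1}+(1-e)V_{T_2}$. The polynomial $ef_1+(1-e)f_2$ is independent of $e$ exactly when $f_1=f_2$. This tree defines $W_1\cap W_2$. ∎

**Step 1: isolating a product.** Let $\Phi=\lambda_1\cdots\lambda_k$, and let $W$ be the space of its path tree. Take a new variable $r$ and let $\rho\in\{r,1-r\}$. The trees $P(\lambda_1,\dots,\lambda_k,\rho)$ and $P(\rho,\lambda_1,\dots,\lambda_k)$ have spaces $W+\mathbb R\rho\Phi$ and $\mathbb R+\rho W$. Comparing coefficients of $\rho$ shows that their intersection is $\langle\rho\Phi\rangle$.

Add $\langle r\Phi\rangle$ and $\langle(1-r)\Phi\rangle$, and eliminate $r$. This defines $\langle\Phi\rangle$ at depth $k+2$. By taking sums, every space $\langle\Phi_1,\dots,\Phi_p\rangle$ generated by products of literals is definable.

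**Step 2: tying a monomial to a variable.** Let $\mu=x_{i_1}\cdots x_{i_k}$ with $k\ge1$. Let $\mu_j$ be the product of its first $j$ factors, and let $t$ be new. Consider the products
$$t\mu_{j-1}(1-x_{i_j})=t\mu_{j-1}-t\mu_j\quad(1\le j\le k),\qquad (1-t)\mu=\mu-t\mu .$$
They span those combinations of the distinct monomials $t,t\mu_1,\dots,t\mu_k,\mu$ whose coefficients sum to zero. Intersecting with $\langle\mu,t\rangle$ defines $\langle\mu-t\rangle$ at depth $k+4$.

**Step 3: addition.** For variables $s,a,b$,
$$\langle s(1-a)(1-b),\,sab\rangle\cap\langle s,\,sa,\,sb\rangle=\langle s-sa-sb\rangle .$$
Add $\langle s-t\rangle$, $\langle sa-t'\rangle$ and $\langle sb-t''\rangle$ from Step 2, and eliminate $s,a,b$. The result is $\langle t-t'-t''\rangle$, defined by a fixed tree of depth six.

**Step 4: arbitrary polynomials.** Call $f$ *encoded* if $\langle f-t\rangle$ is definable for a new variable $t$. Zero and all nonconstant monomials are encoded.

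If $f$ and $g$ are encoded, eliminating $t',t''$ from
$$\langle f-t'\rangle+\langle g-t''\rangle+\langle t-t'-t''\rangle$$
gives $\langle f+g-t\rangle$. Using $\langle t'-t-t''\rangle$ as the last summand gives $\langle f-g-t\rangle$ instead. In particular, a fixed tree defines $\langle2t'-t\rangle$. Adding it to $\langle f-t'\rangle$ and eliminating $t'$ encodes $2f$.

Each of these operations uses each operand tree once and adds a bounded number of nodes. By binary expansion of the coefficients, every integer polynomial without constant term is encoded by a tree of polynomial size.

Adding $\langle t\rangle$ to $\langle f-t\rangle$ and eliminating $t$ defines $\langle f\rangle$. After clearing denominators and dropping constant terms in the $f_j$, we obtain a tree $T_1$ that defines $L=\sum_j\langle f_j\rangle$. This step uses no further intersections, so $T_1$ has depth at most $d+4$.

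**Step 5: concavity performs the elimination.** Let $T_2$ be a copy of $T_1$ with the same variables $x$ and disjoint auxiliary variables. Let $T$ begin with a decision, with new variable $w$, between $T_1$ and $T_2$. Its payoffs are
$$u=w\phi_1+(1-w)\phi_2,\qquad \phi_i\in V_{T_i}.$$

Suppose $u$ is concave. Since $\partial_w^2u=0$, the whole $w$-row of its Hessian vanishes, so $\phi_1-\phi_2$ is a constant $c$. The two trees share no auxiliary variable, and hence $\phi_2\in V_{T_2}\cap\mathbb R[x]=L$. Thus $u=\phi_2(x)+cw$ with $\phi_2\in L$ concave.

Conversely, for concave $f\in L$, the choice $\phi_1=f+c$ and $\phi_2=f$ realizes $f+cw$. ∎

### C.2 Proof of Theorem 3.2

The polynomial $h$ is convex and not affine. The formula for $\mathcal M_{T^*}$ and the depth bound therefore follow from Theorem 3.1. If $\lambda=0$, then $q_u=0$ and (1) is trivial.

Suppose $\lambda>0$ and (1) holds. Put $x=\frac12\mathbf1+\xi$ and fix all other strategy variables. Give $y$ the components $\eta$ in the $x$-directions, $\sqrt{1-\|\eta\|^2}$ in the $w$-direction, and zero elsewhere. Near the origin we obtain
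$$F(\xi,\eta):=\lambda\,\eta^{\mathsf T}\nabla^2H(\xi)\eta=\sum_jg_j(\xi)\sigma_j(\xi,\eta).$$
Here the $g_j$ are nonnegative and the $\sigma_j$ are sums of analytic squares.

Lemma B.1, with $\Gamma=\mathbb R^8$ and $e=4$, gives $F=\sum_j\operatorname{in}(g_j)\tau_j$ with all summands nonnegative. Since $F(\xi,0)=0$, no $\tau_j$ is a nonzero constant. In each nonzero summand, $\operatorname{in}(g_j)$ is therefore a nonnegative form of degree at most two, and hence a sum of squares. So $F$ is a sum of squares, contradicting the choice of $H$.

On the combined tree, each payoff is the sum of a polynomial in the variables of $T_0$ and one in the variables of $T^*$. Thus $\mathbf{SJ}$ is block diagonal. For a monotone game, its $T^*$-block is the Hessian of $-\lambda h$, where $\lambda\ge0$ depends linearly on the game. Positive values of $\lambda$ occur. The argument above confines the SOS-monotone games to the hyperplane $\lambda=0$ in the span of the monotone cone. ∎

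### C.3 Proof of Corollary 3.3

Deciding whether a rational cubic $f$ is convex over a box is NP-hard [1, Theorem 2.3]. After an affine change of variables, the box is a unit cube. Apply Theorem 3.1 to $f(x')+h(x)$, where $x'$ and $x$ are disjoint.

If $f$ is not convex, then $f+h$ is neither convex nor concave. All monotone games on the tree are affine, so all are certified.

If $f$ is convex, the monotone games are $c_0+cw-\lambda(f+h)$ with $\lambda\ge0$. The argument of Appendix C.2 excludes every $\lambda>0$. ∎

### C.4 Proof of Theorem 4.1

*Statement 1.* The payoffs have degree at most three, so $q_u$ is affine in $x$. Hence
$$q_u(x,y)=\sum_v\pi_v(x)\,q_u(v,y).$$
Here $v$ runs over the vertices of $\mathcal X$, and $\pi_v$ is the product of the probabilities of the actions selected by $v$. Each $q_u(v,\cdot)$ is a nonnegative quadratic form, and hence a sum of squares.

*Statement 2.* Suppose $\mathcal X$ is a square or a triangle. Introduce a variable $s_a$ for each action $a$, subject to $\sum_as_a^2=1$ at each information set. This defines a torus or a sphere, which maps onto $\mathcal X$ by $p_a(x)=s_a^2$, where $p_a$ is the probability of $a$.

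By Theorem B.2, $-\mathbf{SJ}=B^{\mathsf T}B$ on this surface. Write $B=\sum_\epsilon s^\epsilon B_\epsilon(x)$, with $\epsilon$ ranging over 0–1 vectors. Averaging over all sign changes of the $s_a$ gives
$$-\mathbf{SJ}=\sum_\epsilon p^\epsilon B_\epsilon^{\mathsf T}B_\epsilon ,$$
which yields (1). For an interval, apply the result for the square and fix the second variable at $\frac12$.

*Statement 3.* Every payoff is affine in each single variable. So $\mathbf{SJ}$ has zero diagonal, and being semidefinite, it vanishes.

*Statement 4.* Let $u^0$ be strictly monotone, and let $u$ lie in the relative interior of $\mathcal M_T$. Then $u-\varepsilon u^0\in\mathcal M_T$ for small $\varepsilon>0$, so $u$ is strictly monotone. For Archimedean descriptions, strictly monotone games are SOS-monotone [9, Theorem 3.2]. The relative boundary of $\mathcal M_T$ has measure zero. ∎

### C.5 Proof of Theorem 4.2

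**Dimension three.** We use an arithmetic–geometric form of the kind studied in [12]. Take binary information sets $r,s,x$ and the degree-nine monomials
$$\mu_0=r^3s^3x^3,\qquad \mu_1=r^3s^4x^2,\qquad \mu_2=r^4s^5,\qquad \mu_3=r^2x^7 .$$
Write $\mu_j=r^{a_j}s^{b_j}x^{c_j}$. Note that $\mu_1\mu_2\mu_3=\mu_0^3$ and that the $b_j$ are distinct.

Let chance choose among six path trees. Two of them are $P(r,r)$ and $P(s,s)$. For each $j$ there is one more, which plays $1-r$ once, then $r$ exactly $a_j$ times, then $s$ exactly $b_j$ times, then $x$ exactly $c_j+2$ times, and finally $1-r$ again. Every payoff has the form
$$u=p(r,s)+(1-r)\sum_jr^{a_j}s^{b_j}\varphi_j(x)+(1-r)^2x^2\sum_j\kappa_j\mu_j,\qquad\varphi_j(0)=0 .$$

On the facet $r=1$ we have $u_{xx}=0$. Concavity then forces $u_{rx}=-\sum_js^{b_j}\varphi_j'(x)$ to vanish there, so all $\varphi_j$ are zero. For $u\in\mathcal M_T$ we conclude that
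$$-u_{xx}=(1-r)^2F_u,$$
where $F_u\in\operatorname{span}\{\mu_0,\dots,\mu_3\}$ depends linearly on $u$.

Fix a description, and let $C_9$ be the cone of Lemma B.1 at the origin. If $u$ is SOS-monotone, taking $y$ in the $x$-direction gives $F_u\in C_9$. Since $C_9$ is closed, it suffices to find one $u\in\mathcal M_T$ with $F_u\notin C_9$.

*A form outside $C_9$.* Choose a point $Q$ in the open orthant at which no $\operatorname{in}(g_i)$ vanishes. Put $\nu_j=\mu_j/\mu_j(Q)$ and
$$F=\nu_1+\nu_2+\nu_3-3\nu_0 .$$
By the arithmetic–geometric mean inequality, $F\ge0$ on the orthant, and $F(Q)=0$.

Projected to the $(r,s)$-exponents, the Newton polytope of $F$ is the triangle with vertices $(3,4)$, $(4,5)$ and $(2,0)$. Its edge vectors are primitive and its area is $3/2$. By Pick's formula, its only other lattice point is the exponent of $\mu_0$.

Suppose $F\in C_9$, and let $G=\operatorname{in}(g_i)\tau_i$ be a nonzero summand. Since $0\le G\le F$ on the orthant, the Newton polytope of $G$ lies in that of $F$. Thus $G$ is a combination of the $\nu_j$. Its gradient vanishes at $Q$, and the exponent vectors of $\mu_1,\mu_2,\mu_3$ are linearly independent. So $G$ is a positive multiple of $F$.

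The Newton polytope of $\tau_i$ is therefore a Minkowski summand of the triangle. It is not a point, because $\tau_i(Q)=0$. So it is a homothetic copy with ratio at most one. Its vertices are even, because $\tau_i$ is a sum of squares. This is impossible, since the triangle's edge vectors are primitive. Hence $F\notin C_9$.

*A concave payoff.* By closedness, $F_\varepsilon=F+\varepsilon(\nu_1+\nu_2+\nu_3)$ lies outside $C_9$ for some $\varepsilon>0$. Choose $E\in x^2\operatorname{span}\{\mu_j\}$ with $E_{xx}=F_\varepsilon$, and set
$$u=-K(r^2+s^2)-(1-r)^2E\ \in V_T .$$

On the cube, every $\mu_j$ is at most a constant times $F_\varepsilon$. Each $a_j$ is at least two, so $(\mu_j/r)^2\le\mu_j$. Likewise $(\mu_j/s)^2\le\mu_j$ whenever $b_j\neq0$. Both $u_{xr}$ and $u_{xs}$ are divisible by $1-r$, and therefore
$$u_{xr}^2+u_{xs}^2\le C(1-r)^2F_\varepsilon=-C\,u_{xx}$$
with $C$ independent of $K$. Completing the square in the $x$-direction shows that $u$ is concave for large $K$. It has $F_u=F_\varepsilon\notin C_9$, as required.

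**Depth four.** Player 1 moves twice at one information set with actions $0,\dots,5$. If neither action is $0$, player 2 plays $P(z,z)$. The payoffs are
$$u_i=p_i(x)+b_i(x)z+c_i(x)z^2,$$
where $\deg p_i\le2$, and $b_i,c_i$ are arbitrary quadratic forms in five variables.

Fix a description. In (1), set $z=\frac12$ and take $y$ in the $z$-direction. Lemma B.1 shows that every SOS-monotone game satisfies $-c_2\in C_2$.

The closed cone $C_2$ is a linear image of a spectrahedron and consists of copositive forms. The copositive cone in five variables is not such an image [5, Corollary 3.18]. Hence some strictly copositive form $c$ lies outside $C_2$.

Take $u_1=-K\|x\|^2$ and $u_2=-c(x)z^2$, and write $y=(y',y_z)$. There are constants $\delta,C>0$, independent of $K$, such that all games sufficiently close to this one satisfy
$$q_u\ \ge\ K\|y'\|^2-C\|x\|\,\|y'\|\,|y_z|+\delta\|x\|^2y_z^2\qquad\text{on }\mathcal X\times\mathbb R^6 .$$
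The middle term has this form because $\nabla_x\partial_zu_i=O(\|x\|)$ for every payoff on the tree. For $K\ge C^2/(4\delta)$, all these games are monotone. On a smaller neighborhood they also satisfy $-c_2\notin C_2$. ∎

### C.6 Proof of Theorem 4.3

The positive assertion was proved in Appendix C.4, whose first two parts use only the degree and the dimension.

For $m\ge3$, choose variables $x_1,x_2,x_3$ such that the owner of $x_3$ owns neither $x_1$ nor $x_2$. Introduce linear coordinates
$$a=x_1+2x_2+x_3,\qquad b=x_1+x_2+x_3,\qquad c=x_3-x_1-x_2 .$$
Let $\alpha,\beta,\gamma$ be the same linear forms in $y$. On $\mathcal X$ we have $|c|\le b\le a\le2b$. Define
$$U=2a^4-\tfrac12a^2bc-\tfrac13a\big(b^3+(b+c)^3\big)+\tfrac1{12}b^4+\tfrac16c^4,$$
$$G=a^2c+a\big(b^2+(b+c)^2\big)-\tfrac23c^3 .$$
The owner of $x_3$ receives $-U-2\int_0^{x_3}G\,dx_3$, and every other player receives $-U$.

Since $2y_3=\beta+\gamma$, we have $q_u=y^{\mathsf T}\nabla^2U\,y+(\beta+\gamma)\,\nabla G\cdot y$. With $\Lambda=a\gamma+b\beta$, expansion gives
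$$q_u=\Lambda^2-2c^2\beta\gamma+2\alpha R+(24a^2-bc)\alpha^2,$$
where
$$R=-b\Lambda+c\big(a\gamma-(b+\tfrac c2)(\beta+\gamma)\big).$$

*Monotonicity.* By homogeneity we may take $b=1$, so that $|c|\le1\le a\le2$. Put $\Delta=c(a\gamma-\beta)$. Then
$$\Lambda^2-2c^2\beta\gamma=\Big(1-\frac{c^2}{2a}\Big)\Lambda^2+\frac{\Delta^2}{2a}\ \ge\ \frac{\Lambda^2}2+\frac{\Delta^2}4 .$$
Substituting $c\gamma=(c\Lambda+\Delta)/(2a)$ and $c\beta=(c\Lambda-\Delta)/2$ gives $R=k_1\Lambda+k_2\Delta$ with $|k_1|\le2$ and $|k_2|\le1$. Completing squares,
$$q_u\ge(23-2k_1^2-4k_2^2)\,\alpha^2\ge0 .$$

*No certificate.* Suppose (1) holds. Set all other coordinates of $x$ and $y$ to zero, and let $y$ range over the unit circle in the plane $\alpha=0$. Lemma B.1 with $e=2$ gives
$$(a\gamma+b\beta)^2-2c^2\beta\gamma=S_y(x)+\sum_{j\in J}\sigma_j(0,y)\operatorname{in}(g_j)(x). \tag{2}$$
Here $S_y$ is a positive semidefinite quadratic form. The set $J$ consists of those $j$ for which $\operatorname{in}(g_j)$ is quadratic and $\sigma_j(0,\cdot)$ is not identically zero on the circle. For such $j$, the function $\sigma_j(0,\cdot)$ has only finitely many zeros there.

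The plane $c=0$ meets the open orthant in a sector on which $a/b$ ranges over $(1,\frac32)$. At a point of this sector, the left side of (2) vanishes when $(\beta,\gamma)$ is proportional to $(a,-b)$. For $j\in J$, the form $\operatorname{in}(g_j)$ therefore vanishes on all but finitely many rays of the sector, and so is divisible by $c$. It is nonnegative on both sides of the sector, so it is a positive multiple of $c^2$.

The right side of (2) is thus nonnegative for every $x\in\mathbb R^3$. At $(a,b,c)=(0,0,1)$, the left side equals $-2\beta\gamma$, which is negative when $\beta=\gamma$. This contradiction completes the proof. ∎
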